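# On the Convergence of ULS: a Proof with One Tangent

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) introduced ULS, a boosting algorithm for linear separators. Their main theorem states that it minimizes every strictly convex, differentiable, classification calibrated surrogate. Their argument goes through Legendre conjugates, Bregman divergences and auxiliary functions, and ultimately rests on a duality theorem. We give a complete proof that uses only one-variable calculus and the Bolzano–Weierstrass theorem. We draw the tangent to the risk at a limit point of the margins, and show that it is flat along every feature. The proof allows arbitrary blocks of features, arbitrary delays between two updates of a feature, and infima that are not attained. We also give a short derivation of the rate under the weak learning assumption.

## 1 Introduction

Many learning algorithms replace the empirical risk by a convex *surrogate*, a substitution that classification calibration justifies statistically [1]. Nock and Nielsen [10, 11] proposed a single algorithm, ULS, for all such surrogates that are strictly convex and differentiable. Theorem 1 of [10] asserts that it converges to the optimum. Two things make this delicate: the optimum may lie at infinity, and a feature may wait arbitrarily long between two updates.

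The proof sketched in [10] rewrites the risk as a Bregman divergence and derives an identity for the progress of one round. It then invokes the auxiliary function method of [4], which relies on the duality theorem of [5]. The sketch only examines a round at which the weights stop moving. Such a round gives information only on the features it selects, so general selection orders require a further argument.

Other analyses of boosting treat greedy selection, and several obtain rates. They use restricted step sizes [14], the form of the exponential loss [9], second derivatives and duality [12], a general theory of convexity at infinity [6], or compact level sets [3]. The closest results come from optimization: dual coordinate ascent [13], especially its free-steering version [8], and random Bregman projections [2]. These address broader problems, through a dual pair of programs or through Bregman distances.

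Our contribution is a proof that needs none of this apparatus and invokes none of the cited results. Two of its ideas are borrowed. Letting some margins be infinite is in the spirit of [6, 9, 12]. Waiting for the first round that disturbs a limit point is a classical device for products of projections [2, 7]. We apply this device directly to the tangent of the risk, which settles both difficulties at once and also certifies optimality.

Section 2 fixes notation and section 3 introduces tangents. Section 4 proves the theorem and the rate, and section 5 treats variants of ULS.

## 2 Preliminary definitions

We keep the setting of [10]. There are $m$ examples $(\boldsymbol{o}_i, y_i^*)$ with $y_i^* \in \{-1,+1\}$, and $T$ real-valued features $h_t$. A *linear separator* (LS) is a classifier $H \doteq \sum_t \alpha_t h_t$ with $\boldsymbol{\alpha} \in \mathbb{R}^T$. The $m \times T$ matrix $M$ has entries $m_{it} \doteq -y_i^* h_t(\boldsymbol{o}_i)$ and columns $\boldsymbol{m}_t$. The *margins* $x_i \doteq y_i^* H(\boldsymbol{o}_i)$ of $H$ form the vector

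$$\boldsymbol{x} = -M\boldsymbol{\alpha} \ \in\ \mathcal{V} \doteq \mathrm{span}\{\boldsymbol{m}_1, ..., \boldsymbol{m}_T\} . \tag{1}$$

For a loss $\psi$, the *surrogate risk* and its optimal value over all LS are

$$\varepsilon(\boldsymbol{x}) \doteq \sum_{i=1}^m \psi(x_i) , \qquad \varepsilon^* \doteq \inf_{\boldsymbol{x} \in \mathcal{V}} \varepsilon(\boldsymbol{x}) . \tag{2}$$

The derivative $\psi'$ is applied to vectors componentwise.

## 3 Losses and tangents

The convergence theorem of [10] concerns the following losses.

**Definition 1** *A Strictly Convex Loss (SCL) on $\mathbb{R}$ is a differentiable, strictly convex $\psi : \mathbb{R} \to \mathbb{R}_+$ with $\psi'(0) < 0$.*

Since $\psi'(0) < 0$, the loss tends to $+\infty$ at $-\infty$. At the other end there are two cases.

- If $\psi'$ is positive somewhere, then $\psi$ also tends to $+\infty$ at $+\infty$. We let $\mathbb{K} \doteq \mathbb{R}$.
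- Otherwise $\psi$ decreases to a finite limit $\psi(+\infty)$. We let $\mathbb{K} \doteq (-\infty, +\infty]$ and $\psi'(+\infty) \doteq 0$.

In both cases $\varepsilon$ is finite and continuous on $\mathbb{K}^m$. By Bolzano–Weierstrass, every sequence of bounded risk has a subsequence that converges in $\mathbb{K}^m$.

**Definition 2** *The tangent at $\boldsymbol{z} \in \mathbb{K}^m$ is the following affine function on $\mathbb{R}^m$, whose gradient is $\psi'(\boldsymbol{z})$:*

$$L(\boldsymbol{x}) \doteq \varepsilon(\boldsymbol{z}) + \sum_{i :\, z_i < +\infty} \psi'(z_i)(x_i - z_i) . \tag{3}$$

**Lemma 1** *We have $L \leq \varepsilon$ on $\mathbb{R}^m$. A sequence $\boldsymbol{x}_n \in \mathbb{R}^m$ tends to $\boldsymbol{z}$ iff $\varepsilon(\boldsymbol{x}_n) - L(\boldsymbol{x}_n) \to 0$.*

**Proof:** Write $\varepsilon(\boldsymbol{x}) - L(\boldsymbol{x}) = \sum_i d_i(x_i)$, where $d_i$ is $\psi$ minus its tangent line at $z_i$ (its horizontal asymptote if $z_i = +\infty$). Each $d_i$ is continuous on $\mathbb{K}$ and vanishes at $z_i$. By strict convexity, it is strictly decreasing to the left of $z_i$ and strictly increasing to the right. So $d_i \geq 0$, and $d_i$ is bounded away from $0$ outside any neighborhood of $z_i$. $\square$

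## 4 ULS: convergence for any SCL

Algorithm 1 is ULS written in terms of margins. In [10], the weights are defined by $\nabla_{\tilde{\psi}}(\boldsymbol{w}_j) = M\boldsymbol{\alpha}_j$, where $\nabla_{\tilde{\psi}}(w) = -(\psi')^{-1}(-w)$. This is our step [WU]. The vector denoted there by $(M\boldsymbol{\delta}_j) \diamond \boldsymbol{w}_j$ is $\boldsymbol{w}_{j+1}$, which gives our step [LC].

---

**Algorithm 1:** ULS$(M, \psi)$

Let $\boldsymbol{\alpha}_1 \leftarrow \mathbf{0}$. For $j = 1, 2, ...$:

1. **[WU]** Let $\boldsymbol{x}_j \leftarrow -M\boldsymbol{\alpha}_j$ and $\boldsymbol{w}_j \leftarrow -\psi'(\boldsymbol{x}_j)$.
2. Select a block $\mathcal{T}_j \subseteq \{1, ..., T\}$.
3. **[LC]** Find $\boldsymbol{\delta}_j$, zero outside $\mathcal{T}_j$, with $\langle \psi'(\boldsymbol{x}_j - M\boldsymbol{\delta}_j), \boldsymbol{m}_t \rangle = 0$ for all $t \in \mathcal{T}_j$.
4. Let $\boldsymbol{\alpha}_{j+1} \leftarrow \boldsymbol{\alpha}_j + \boldsymbol{\delta}_j$.

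---

We write $H_j$ for the LS with coefficients $\boldsymbol{\alpha}_j$. A critical point of a convex function is a minimizer, so [LC] says that

$$\boldsymbol{x}_{j+1} \text{ minimizes } \varepsilon \text{ over } \boldsymbol{x}_j + \mathrm{span}\{\boldsymbol{m}_t : t \in \mathcal{T}_j\} . \tag{4}$$

The requirement of [10] on blocks is that no feature be abandoned:

**(F)** *Every $t$ belongs to $\mathcal{T}_j$ for infinitely many $j$.*

Greedy schemes, in which features merely remain eligible, are covered in section 5.

**Theorem 1** *For any SCL and any run of ULS satisfying (F), the margins $\boldsymbol{x}_j$ converge to some $\boldsymbol{z} \in \mathbb{K}^m$, and $\varepsilon(\boldsymbol{x}_j) \to \varepsilon(\boldsymbol{z}) = \varepsilon^*$. If some LS attains $\varepsilon^*$, then $\boldsymbol{z}$ is its vector of margins.*

**Proof:** By (4), $\varepsilon(\boldsymbol{x}_j)$ is nonincreasing, with limit $\ell \geq 0$. Pick an infinite set $\mathcal{J}$ of rounds along which $\boldsymbol{x}_j$ tends to some $\boldsymbol{z} \in \mathbb{K}^m$, and let $L$ be the tangent at $\boldsymbol{z}$. Then $\varepsilon(\boldsymbol{z}) = \ell$ and, by (3),

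$$L(\boldsymbol{x}_j) \to \ell \quad \text{along } \mathcal{J} . \tag{5}$$

Call feature $t$ *sloped* if $\langle \psi'(\boldsymbol{z}), \boldsymbol{m}_t \rangle \neq 0$. Moving along the other features does not change $L$.

Suppose that some feature is sloped. For $j \in \mathcal{J}$, let $k = k(j) \geq j$ be the first round from $j$ on that selects a sloped feature, which exists by (F). Passing to an infinite subset of $\mathcal{J}$, we may assume that the same sloped $t$ lies in every $\mathcal{T}_{k(j)}$. By the choice of $k$ we have $L(\boldsymbol{x}_k) = L(\boldsymbol{x}_j)$. So $L(\boldsymbol{x}_k)$ and $\varepsilon(\boldsymbol{x}_k)$ both tend to $\ell$, and Lemma 1 gives $\boldsymbol{x}_k \to \boldsymbol{z}$. For every $s \in \mathbb{R}$, (4) gives

$$\varepsilon(\boldsymbol{x}_k + s\boldsymbol{m}_t) \ \geq\ \varepsilon(\boldsymbol{x}_{k+1}) \ \geq\ \ell . \tag{6}$$

In the limit, $\varepsilon(\boldsymbol{z} + s\boldsymbol{m}_t) \geq \varepsilon(\boldsymbol{z})$ for all $s$, where infinite coordinates stay infinite. The derivative of the left side at $s = 0$ therefore vanishes. This derivative is $\langle \psi'(\boldsymbol{z}), \boldsymbol{m}_t \rangle$, a contradiction.

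So no feature is sloped, and $L$ is constant on $\mathcal{V}$. By (5), the constant is $\ell$. Since $\varepsilon \geq L$, we get $\ell = \varepsilon^*$. Lemma 1 now says that every sequence in $\mathcal{V}$ whose risk tends to $\varepsilon^*$ converges to $\boldsymbol{z}$. This applies to the whole sequence $(\boldsymbol{x}_j)$, and to the constant sequence at any minimizer. $\square$

Thus $H_j$ converges on the sample to an optimal classifier, with the values $\pm\infty$ allowed as in section 2 of [10]. If $\varepsilon^*$ is attained and $M$ has independent columns, then by (1) the coefficients converge too, and $H_j$ converges everywhere to the optimal LS. Two examples show that these qualifications are necessary.

*Infinite values can occur.* Take $\psi(x) = \exp(-x)$ and $-M = \begin{pmatrix} 2 & -1 \\ -1 & 2 \end{pmatrix}$, and select the two features alternately. Each column has both signs, so each [LC] has a solution. The coefficients $(c,c)$ give the margins $(c,c)$. Hence $\varepsilon^* = 0$, which no finite LS attains.

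*Convergence can fail outside the sample.* Take the squared loss and two features that agree on the sample but differ elsewhere, and always select both. Adding any multiple of $(1,-1)$ to $\boldsymbol{\delta}_j$ preserves [LC], so $H_j$ need not converge where the features differ.

To compare with the dual proofs, note that $\varepsilon(\boldsymbol{x}_j) - L(\boldsymbol{x}_j)$ is, in the notation of [10], the divergence $D_{\tilde{\psi}}(-\psi'(\boldsymbol{z}) \| \boldsymbol{w}_j)$. Lemma 1 is all that we need to know about it. The inequality $L \leq \varepsilon$ takes the place of the duality theorem.

Property (4) also yields the second theorem of [10]. Let $Z_j \doteq \|\boldsymbol{w}_j\|_1$, and let $\boldsymbol{v}_j$ be the average of the columns $\boldsymbol{m}_t$ over $t \in \mathcal{T}_j$. The Weak Learning Assumption at round $j$ reads

$$(\textbf{WLA}) \qquad |\langle \boldsymbol{w}_j, \boldsymbol{v}_j \rangle| / Z_j \ \geq\ \gamma_j > 0 . \tag{7}$$

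Over rounds $1, ..., J$, let $a_Z$ be the least $Z_j$ and $a_\gamma$ the mean of the $\gamma_j$. Let $a_{\boldsymbol{m}} \doteq \max_t \|\boldsymbol{m}_t\|_2$. The last constant of [10], $a_\varphi$, is the infimum of the derivative of $(\psi')^{-1}$. The bound is vacuous unless $a_\varphi > 0$, and in that case $\psi'$ is $(1/a_\varphi)$-Lipschitz by the mean value theorem.

**Theorem 2** *If the WLA holds at rounds $1, ..., J$, then $J \leq 2m\psi(0)\, a_{\boldsymbol{m}}^2 / (a_\varphi a_Z^2 a_\gamma^2)$.*

**Proof:** We have $\|\boldsymbol{v}_j\|_2 \leq a_{\boldsymbol{m}}$. By (4) and the usual quadratic bound for a function with Lipschitz derivative, for all $s$,

$$\varepsilon(\boldsymbol{x}_{j+1}) \ \leq\ \varepsilon(\boldsymbol{x}_j + s\boldsymbol{v}_j) \ \leq\ \varepsilon(\boldsymbol{x}_j) - s\langle \boldsymbol{w}_j, \boldsymbol{v}_j \rangle + \frac{s^2 a_{\boldsymbol{m}}^2}{2a_\varphi} .$$

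Taking $s = a_\varphi \langle \boldsymbol{w}_j, \boldsymbol{v}_j \rangle / a_{\boldsymbol{m}}^2$ shows that round $j$ lowers the risk by at least $a_\varphi a_Z^2 \gamma_j^2 / (2a_{\boldsymbol{m}}^2)$. The total decrease is at most $\varepsilon(\mathbf{0}) = m\psi(0)$, and $\sum_j \gamma_j^2 \geq J a_\gamma^2$. $\square$

## 5 ULS, greedy selection, inexact steps and convex losses

Nothing in this section is needed for Theorem 1. We show that its proof adapts to three changes of hypothesis.

**Greedy selection.** Condition (F) served only to produce $k(j)$, and either of the usual greedy rules can replace it.

First, suppose that $\mathcal{T}_j$ contains a feature maximizing $|\langle \boldsymbol{w}_j, \boldsymbol{m}_t \rangle|$. The derivative of a differentiable convex function is continuous. If $+\infty \in \mathbb{K}$, then $\psi'$ is continuous there too, since a negative limit would contradict $\psi \geq 0$. So $\boldsymbol{w}_j \to -\psi'(\boldsymbol{z})$ along $\mathcal{J}$. If a sloped feature exists, the maximizing feature is therefore sloped for all large $j \in \mathcal{J}$, and $k(j) = j$.

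Second, suppose that $\mathcal{T}_j$ contains a feature whose line search lowers the risk most. Then (6) holds with $k = j$ for every $t$, and the proof concludes as before.

**Inexact steps.** Theorem 1 is about runs of ULS, so it presupposes that each [LC] has a solution. Lemma 2 of [10] asserts this when no column of $M$ has constant sign, but that lemma can fail for blocks of several features. In our first example with $\mathcal{T}_j = \{1,2\}$, the matrix is invertible, so [LC] would require exponential weights to vanish.

To remove the issue, fix tolerances $\eta_j > 0$ with $\eta_j \to 0$. Accept any $\boldsymbol{\delta}_j$, zero outside $\mathcal{T}_j$, that does not increase the risk and satisfies

$$\varepsilon(\boldsymbol{x}_{j+1}) \ \leq\ \varepsilon(\boldsymbol{x}_j + s\boldsymbol{m}_t) + \eta_j \quad \text{for all } t \in \mathcal{T}_j ,\ s \in \mathbb{R} . \tag{8}$$

Such a step always exists because $\varepsilon$ is bounded below, and any solution of [LC] qualifies. Theorem 1 holds with the same proof, the lower bound on $\varepsilon(\boldsymbol{x}_k + s\boldsymbol{m}_t)$ in (6) becoming $\ell - \eta_k$.

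**Convex losses.** Convergence of the risk does not require strict convexity. This covers, for example, the squared hinge loss, for which the weights no longer determine the margins.

**Theorem 3** *Let $\psi : \mathbb{R} \to \mathbb{R}_+$ be convex and differentiable with $\psi'(0) < 0$. Any run of Algorithm 1 satisfying (F) has $\varepsilon(\boldsymbol{x}_j) \to \varepsilon^*$.*

**Proof:** The definitions of $\mathbb{K}$ and $L$, the inequality $L \leq \varepsilon$, and (4) and (5) remain valid. Among the limit points of $(\boldsymbol{x}_j)$, choose $\boldsymbol{z}$ with the fewest sloped features. Suppose that it has one. Define $k$ and $t$ as before, and shrink $\mathcal{J}$ so that $\boldsymbol{x}_k$ tends to some limit point $\boldsymbol{z}'$. For every $u$ not sloped at $\boldsymbol{z}$ and every $s$,

$$\varepsilon(\boldsymbol{x}_k + s\boldsymbol{m}_u) \ \geq\ L(\boldsymbol{x}_k + s\boldsymbol{m}_u) \ =\ L(\boldsymbol{x}_j) \ \to\ \ell .$$

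Hence $\varepsilon(\boldsymbol{z}' + s\boldsymbol{m}_u) \geq \ell = \varepsilon(\boldsymbol{z}')$ for these $u$, and also for $u = t$ by (6). Differentiating at $s = 0$ shows that none of them is sloped at $\boldsymbol{z}'$, which contradicts the choice of $\boldsymbol{z}$. So $L$ equals $\ell$ on $\mathcal{V}$, and $\ell = \varepsilon^*$. $\square$

## Conclusion

The convergence of ULS comes down to the fact that a convex function lies above its tangents. At a limit point of the margins, the tangent cannot slope along any feature, since the next round to select such a feature would push the risk below its own limit. The tangent is therefore constant over all linear separators, and that constant is the optimal risk.
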